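\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\A{\mathscr{A}}
\def\C{\mathscr{C}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[An elementary convergence proof for CS-TSSOS]{An elementary convergence proof for the CS-TSSOS hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives an elementary proof that the CS-TSSOS hierarchy of Wang, Magron, Lasserre and Mai converges to the global optimum, and of their sparse representation theorem. The original argument quotes the sparse version of Putinar's Positivstellensatz. Here the sparse certificate is constructed directly: we expand in the Bernstein basis first, and only then distribute the finitely many coefficients among the cliques. No Positivstellensatz, approximation theorem, measure theory or duality is assumed. The one quoted result is that a chordal graph has a simplicial node.
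\end{abstract}

\maketitle

\section{Introduction}
Given $f,g_1,\dots,g_m\in\R[\x]=\R[x_1,\dots,x_n]$, we study the polynomial optimization problem
\[
(\mathrm Q):\quad \rho^*=\inf\{f(\x):\x\in\K\},\qquad
\K=\{\x\in\R^n: g_1(\x)\ge0,\dots,g_m(\x)\ge0\}.
\]
Wang, Magron, Lasserre and Mai \cite{WMLM} bound $\rho^*$ from below by the values $\rho_d^{(k)}$ of a family of semidefinite programs, the \emph{CS-TSSOS hierarchy}. These are obtained from the correlatively sparse moment relaxation of order $d$, with value $\rho_d$, by keeping only certain blocks of each matrix. The blocks grow with the sparse order $k$. Their main theorem concerns maximal chordal extensions and has three parts.
\begin{enumerate}
\item[(a)] For each $d$, the values $\rho_d^{(k)}$ increase to $\rho_d$ in finitely many steps \cite[Theorem 4.1]{WMLM}.
\item[(b)] If $\K$ is bounded and a redundant ball constraint is added for each clique of variables, then $\lim_d\lim_k\rho_d^{(k)}=\rho^*$ \cite[Section 4.1]{WMLM}.
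\item[(c)] In the setting of (b), if $f>0$ on $\K$, then $f$ has a sum of squares (SOS) certificate that respects both the cliques and the sign symmetries \cite[Theorem 4.2]{WMLM}.
\end{enumerate}
Part (a) is bookkeeping. The difficulty lies in (b) and (c), for which \cite{WMLM} appeals to the sparse Positivstellensatz of \cite{Las,GNS}.

\medskip
\paragraph{\textbf{Related work on correlative sparsity}}
The bounds $\rho_d$ were introduced in \cite{WKKM}. Lasserre \cite{Las} proved their convergence using Putinar's solution of the moment problem and the gluing of measures with consistent marginals; see also \cite{KM}. The simplest proof we know is that of Grimm, Netzer and Schweighofer \cite{GNS}, which has three stages.
\begin{enumerate}
\item A penalty term is subtracted from $f$, leaving a polynomial that is positive on a cube.
\item This polynomial is split into positive polynomials, one per clique. At each step of an induction one minimizes over some variables, proves that the minimum is continuous, and approximates it by Weierstrass' theorem, giving up part of the positivity margin.
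\item Each summand is represented by Cassier's Positivstellensatz for the ball, which is taken for granted.
\end{enumerate}
Cassier's theorem has elementary proofs through P\'olya's theorem \cite{Sch,Ave}. The scheme of \cite{GNS} is made quantitative in \cite{KMR}, and sparse certificates for other cones are derived in \cite{WLT,MRD,RVZ}.

\medskip
\paragraph{\textbf{Related work on term sparsity}}
The block construction comes from TSSOS \cite{WML}. Both there and in \cite{WMLM}, finite convergence in $k$ is proved by setting the unused moments to zero. We keep this idea and claim no novelty for (a).

\medskip
\paragraph{\textbf{Contribution}}
We prove (a), (b) and (c) from scratch.

$\bullet$ Stages (2) and (3) are replaced by a single Bernstein expansion. For a polynomial positive on a cube, the Bernstein coefficients of high degree form a nonnegative function on a finite grid, and \emph{this function has the same clique structure as the polynomial}. Every function on the grid is a coefficient array, so partial minima can be used as they are. The splitting becomes an exact identity, with no continuity argument, approximation or loss of margin. Moreover the pieces are already certificates, so no Positivstellensatz has to be applied to them.

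$\bullet$ The simplification comes from this order of operations, which we have not found in the literature. The separate ingredients are known. The penalty term is that of \cite{Sch,GNS}, and \eqref{ball} is a variant of an identity in \cite{Ave}. Positivity of Bernstein coefficients goes back to \cite{Ber} and is used for dense Putinar certificates in \cite{BMP}. The splitting on a grid is the variable elimination of dynamic programming \cite{BB}, a finite counterpart of \cite[Lemma 3]{GNS}. Discretization is combined with chordal structure in \cite{BM}, to build approximate linear programs.

\medskip
Sections~\ref{prelim} and~\ref{hier} set up the two hierarchies. Section~\ref{conv} proves the main theorem; the new argument is in Section~\ref{rep}, which does not depend on the block construction. Section~\ref{disc} records two by-products.

\section{Notation and Preliminaries}\label{prelim}

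\subsection{Notation and SOS polynomials}
Write $[n]=\{1,\dots,n\}$, and let $e_1,\dots,e_n$ be the unit vectors. An exponent $\alpha\in\N^n$ has degree $|\alpha|=\sum_i\alpha_i$. It is \emph{even} if it lies in $(2\N)^n$, and \emph{supported in} $I\subseteq[n]$ if $\alpha_i=0$ for $i\notin I$. The set of exponents occurring in a polynomial $g$ is $\supp(g)$. We put $\x(I)=(x_i)_{i\in I}$ and denote by $\Sigma[\x(I)]$ the cone of sums of squares in $\R[\x(I)]$. A real sequence $\y=(y_\alpha)_{\alpha\in\N^n}$ defines the linear functional $L_\y$ with $L_\y(\x^\alpha)=y_\alpha$. Finally,
\[
g_0=1,\qquad d_j=\lceil\deg(g_j)/2\rceil,\qquad
d_{\min}=\max\{\lceil\deg(f)/2\rceil,d_1,\dots,d_m\},
\]
and $\A=\supp(f)\cup\supp(g_1)\cup\dots\cup\supp(g_m)$.

\subsection{Chordal graphs}
A graph is \emph{chordal} if it has no induced cycle of length four or more. Deleting a node preserves this property. A \emph{clique} is a possibly empty set of pairwise adjacent nodes. We use Dirac's theorem \cite{Dir}: \emph{every nonempty finite chordal graph has a simplicial node, that is, a node whose neighbours form a clique.}

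\subsection{Correlative sparsity}
Fix a chordal graph on $[n]$ in which the variables of each monomial of $f$, and the variables of each $g_j$, form a clique. Let $I_1,\dots,I_p$ be its maximal cliques and $n_l=|I_l|$. Call a polynomial \emph{sparse} if it lies in $\sum_l\R[\x(I_l)]$; thus $f$ is sparse. Divide $[m]$ into disjoint sets $J_1,\dots,J_p$ with $g_j\in\R[\x(I_l)]$ for $j\in J_l$. Pairs $(l,j)$ always range over $l\in[p]$ and $j\in\{0\}\cup J_l$.

For $d\ge d_{\min}$, let $V_{l,j}$ be the set of exponents supported in $I_l$ and of degree at most $d-d_j$. Define
\[
\M_{l,j}(\y)=\bigl(L_\y(g_j\x^{\beta+\gamma})\bigr)_{\beta,\gamma\in V_{l,j}}
\]
and
\begin{equation}\label{cs}
\rho_d=\inf\{L_\y(f): y_0=1,\ \M_{l,j}(\y)\succeq0\text{ for all }(l,j)\}.
\end{equation}
The sequence $(\rho_d)$ is nondecreasing, since the matrices of order $d$ are principal submatrices of those of order $d+1$. Also $\rho_d\le\rho^*$, since $\y=(\x^\alpha)_\alpha$ is feasible for each $\x\in\K$.

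\section{The CS-TSSOS Hierarchy}\label{hier}

\subsection{The blocks}
Fix $d\ge d_{\min}$. The $(\beta,\gamma)$ entry of $\M_{l,j}(\y)$ involves the moments indexed by
\[
S_j(\beta,\gamma)=\supp(g_j)+\beta+\gamma .
\]
Let $\C^{(0)}$ consist of the elements of $\A\cup(2\N)^n$ that are sums of two distinct elements of some $V_{l,0}$. At step $k\ge1$, join distinct $\beta,\gamma\in V_{l,j}$ whenever $S_j(\beta,\gamma)$ meets $\C^{(k-1)}$. Call the connected components the \emph{$k$-blocks} of $V_{l,j}$. Let $\C^{(k)}$ be the union of the sets $S_j(\beta,\gamma)$ over all $(l,j)$ and all distinct $\beta,\gamma$ in a common $k$-block of $V_{l,j}$. Then
\begin{equation}\label{csts}
\rho_d^{(k)}=\inf\{L_\y(f): y_0=1,\ \M_{l,j}(\y)[B]\succeq0\text{ for all $(l,j)$ and $k$-blocks }B\},
\end{equation}
where $[B]$ selects the principal submatrix indexed by $B\subseteq V_{l,j}$.

This is the hierarchy of \cite[Section 3.1]{WMLM} with maximal chordal extensions. There the constraint asks for a positive semidefinite completion of the blocks. As the blocks are disjoint, this holds exactly when each is positive semidefinite: complete by zeros.

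\begin{lemma}\label{blocks}
The sets $\C^{(k)}$ increase and stabilize, and each $k$-block lies in a $(k+1)$-block. Suppose $\C^{(k)}=\C^{(k-1)}$, and put $\C=\C^{(k)}\cup(2\N)^n$. Then $\A\subseteq\C$. For $\beta,\gamma\in V_{l,j}$, the set $S_j(\beta,\gamma)$ is contained in $\C$ if $\beta,\gamma$ share a $k$-block, and is disjoint from $\C$ otherwise.
\end{lemma}

\begin{proof}
For $\beta\ne\gamma$ in $V_{l,j}$, each $\alpha+\beta+\gamma\in S_j(\beta,\gamma)$ is a sum of two distinct elements of $V_{l,0}$. Indeed, write $\alpha=\alpha'+\alpha''$ with $|\alpha'|,|\alpha''|\le d_j$; at least one of the pairs $(\alpha'+\beta,\alpha''+\gamma)$ and $(\alpha'+\gamma,\alpha''+\beta)$ has distinct members. So every element of $\C^{(k-1)}$ is the sum of two nodes of some $V_{l,0}$ joined at step $k$, whence $\C^{(k-1)}\subseteq\C^{(k)}$. All degrees are at most $2d$, and the first assertion follows.

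Each $\alpha\in\A$ is a sum of two elements of some $V_{l,0}$, which are distinct unless $\alpha$ is even. Hence $\A\subseteq\C$. If $\beta,\gamma$ lie in different blocks, then $S_j(\beta,\gamma)$ misses $\C^{(k-1)}=\C^{(k)}$. It has no even element either, because by the first paragraph such an element would lie in $\C^{(0)}$. If $\beta\ne\gamma$ share a block, then $S_j(\beta,\gamma)\subseteq\C$ by definition.

There remain the diagonal sets $\supp(g_j)+2\beta$. Since $\supp(g_j)\subseteq\C$, it suffices to show that $\delta+2e_i\in\C$ whenever $i\in I_l$ and $\delta\in\C$ is supported in $I_l$ with $|\delta|\le2d-2$. This is clear for even $\delta$. Otherwise $d\ge2$, and $\delta=\delta'+\delta''$ with $|\delta'|\le d-2$ and $|\delta''|\le d$. In $V_{l,0}$, the node $\delta'$ is joined to both $\delta'+2e_i$ and $\delta''$. These two nodes therefore share a block, and they are distinct because their sum $\delta+2e_i$ is not even. So $\delta+2e_i\in\C$.
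\end{proof}

\begin{remark}
Following \cite{WMLM} to the letter, we left the diagonal entries out of $\C^{(k)}$. The last paragraph of the proof is needed only for this reason; its conclusion is used tacitly in \cite{WMLM}. Counting diagonal entries can only enlarge the blocks. The resulting bounds lie between $\rho_d^{(k)}$ and $\rho_d$, so they have the same limits.
\end{remark}

\subsection{Sign symmetries}
The \emph{sign symmetries} of $(\mathrm Q)$ form the group
\[
\Gamma=\{\theta\in\{-1,1\}^n:\theta^\alpha=1\text{ for all }\alpha\in\A\}.
\]
It acts by $x_i\mapsto\theta_ix_i$, fixes $f$ and every $g_j$, and preserves each $\Sigma[\x(I_l)]$. In \cite{WMLM} its elements are encoded by binary vectors $\mathbf r$, with $\theta_i=(-1)^{r_i}$. A polynomial $\sigma$ is $\Gamma$-invariant exactly when $\mathbf r^T\alpha\equiv0\pmod2$ for all such $\mathbf r$ and all $\alpha\in\supp(\sigma)$. This is the support condition of \cite[Theorem 4.2]{WMLM}.

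\section{Convergence analysis}\label{conv}

\subsection{Finite convergence in the sparse order}

\begin{theorem}\label{finite}
For every $d\ge d_{\min}$, the sequence $(\rho_d^{(k)})_{k\ge1}$ is nondecreasing and equals $\rho_d$ for all large $k$.
\end{theorem}

\begin{proof}
Principal submatrices inherit positive semidefiniteness, so $\rho_d^{(k)}\le\rho_d^{(k+1)}\le\rho_d$. Take $k$ and $\C$ as in Lemma~\ref{blocks}, and let $\y$ be feasible for \eqref{csts}. Replace $y_\alpha$ by $0$ for all $\alpha\notin\C$. By the lemma, this preserves $y_0$, $L_\y(f)$ and all blocks, and annihilates all other matrix entries. The new sequence is feasible for \eqref{cs}, so $\rho_d\le\rho_d^{(k)}$.
\end{proof}

\subsection{A sparse representation theorem}\label{rep}
Let $G$ be a graph with finite node set $V$, and let $Z$ be a finite nonempty set. Call a function on $Z^V$ \emph{local} if it depends only on the coordinates in some clique of $G$.

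\begin{lemma}\label{split}
If $G$ is chordal and a sum $\varphi$ of local functions is nonnegative, then $\varphi$ is a sum of nonnegative local functions.
\end{lemma}

\begin{proof}
We use induction on $|V|$, the case $V=\emptyset$ being trivial. Let $v$ be a simplicial node. Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ collects the summands that depend on $z_v$. Then $\varphi'$ involves only $v$ and its neighbours, so it is local. With $\mu=\min_{z_v\in Z}\varphi'$ we have
\[
\varphi=(\varphi'-\mu)+(\varphi''+\mu).
\]
The first term is local and nonnegative. The second equals $\min_{z_v}\varphi\ge0$ and is a sum of local functions for $G-v$, so the induction hypothesis applies to it.
\end{proof}

The next statement is a sparse Handelman theorem for the cube; compare \cite{WLT,MRD}. Its proof is where we depart from earlier work.

\begin{proposition}\label{cube}
A sparse polynomial $h(\bu)=\sum_\alpha h_\alpha\bu^\alpha$ that is positive on $[0,1]^n$ is a nonnegative linear combination of the products
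\[
\prod_{i\in I_l}u_i^{z_i}(1-u_i)^{N-z_i},\qquad l\in[p],\quad z_i\in Z:=\{0,\dots,N\},
\]
for every sufficiently large $N$.
\end{proposition}

\begin{proof}
Let $N>D:=\deg h$. For $z,a\in Z$ put
\[
B_z(t)=\binom Nz t^z(1-t)^{N-z},\qquad
w_a(z)=\binom za\Big/\binom Na=\prod_{q=0}^{a-1}\frac{\max(z-q,0)}{N-q}.
\]
Since $w_a(z)\binom Nz=\binom{N-a}{z-a}$, the binomial theorem gives $\sum_{z\in Z}w_a(z)B_z(t)=t^a$. Hence
\begin{equation}\label{bern}
h=\sum_{\z\in Z^n}\varphi(\z)\prod_{i=1}^nB_{z_i}(u_i),
\qquad\text{where}\quad
\varphi(\z)=\sum_\alpha h_\alpha\prod_{i=1}^nw_{\alpha_i}(z_i).
\end{equation}
As $w_0=1$ and $h$ is sparse, $\varphi$ is a sum of local functions.

The $q$th factor of $w_a(z)$ lies in $[0,1]$, between $(z-q)/N$ and $z/N$. Replacing the at most $D$ factors of $\prod_iw_{\alpha_i}(z_i)$ one at a time by the corresponding $z_i/N$, we get
\begin{equation}\label{error}
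|\varphi(\z)-h(\z/N)|\le\frac{D^2}{N}\sum_\alpha|h_\alpha| .
\end{equation}
Since $\min_{[0,1]^n}h>0$, it follows that $\varphi\ge0$ for large $N$.

By Lemma~\ref{split}, $\varphi(\z)=\sum_l\varphi_l(\z(I_l))$ with all $\varphi_l\ge0$. Insert this into \eqref{bern}, and in the $l$th term sum out the coordinates outside $I_l$ using $\sum_zB_z=1$. The result is
\[
h=\sum_{l=1}^p\ \sum_{\z\in Z^{I_l}}\varphi_l(\z)\prod_{i\in I_l}B_{z_i}(u_i).\qedhere
\]
\end{proof}

If $\K\subseteq[-M,M]^n$, then the polynomials $b_l=n_lM^2-\sum_{i\in I_l}x_i^2$ are nonnegative on $\K$. In \cite{WMLM} they are appended to the constraints, which gives the following setting.

\medskip
\noindent\textbf{Assumption 1.} There is an $M>0$ such that, for each $l$, the polynomial $b_l$ is one of the $g_j$ with $j\in J_l$.

\begin{theorem}[sparse representation]\label{repr}
Under Assumption 1, if $f>0$ on $\K$, then
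\begin{equation}\label{cert}
f=\sum_{l=1}^p\Bigl(\sigma_{l,0}+\sum_{j\in J_l}\sigma_{l,j}g_j\Bigr)
\end{equation}
with $\Gamma$-invariant $\sigma_{l,j}\in\Sigma[\x(I_l)]$.
\end{theorem}

\begin{proof}
Let $R=\sqrt n\,M$ and $X=[-R,R]^n$. Choose $c>0$ with $cg_j\le1$ on $X$ for all $j\in[m]$, and consider the sparse polynomials
\[
f_s=f-\sum_{j=1}^m(1-cg_j)^{2s}g_j,\qquad s\ge1 .
\]
At a point of $X$, the term $(1-cg_j)^{2s}g_j$ is nonincreasing in $s$. Its limit is $0$ if $g_j\ge0$ there, and $-\infty$ otherwise. So $f_s$ increases to $f>0$ on $X\cap\K$ and to $+\infty$ on $X\setminus\K$. The relatively open sets $\{\x\in X:f_s(\x)>0\}$ increase and cover the compact set $X$, so some $f_s$ is positive on $X$.

The cone $T_l=\Sigma[\x(I_l)]+b_l\Sigma[\x(I_l)]$ is closed under multiplication. It contains $R\pm x_i$ for $i\in I_l$, because
\begin{equation}\label{ball}
2R(R\pm x_i)=(R\pm x_i)^2+(n-n_l)M^2+\sum_{i'\in I_l\setminus\{i\}}x_{i'}^2+b_l .
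\end{equation}
In the coordinates $u_i=(R+x_i)/(2R)$, the polynomial $f_s$ is sparse and positive on $[0,1]^n$, and $u_i,1-u_i\in T_l$ for $i\in I_l$. Proposition~\ref{cube} therefore gives $f_s\in T_1+\dots+T_p$. Adding back the terms $(1-cg_j)^{2s}g_j$ yields \eqref{cert}. Finally, average this identity over $\Gamma$, as is usual for invariant SOS problems \cite{GP}, to make the multipliers invariant.
\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{global}
Under Assumption 1,
\[
\lim_{d\to\infty}\lim_{k\to\infty}\rho_d^{(k)}=\lim_{d\to\infty}\rho_d=\rho^*.
\]
\end{theorem}

\begin{proof}
Let $\lambda<\rho^*$ be real. By Theorem~\ref{repr} applied to $f-\lambda$, this polynomial is a finite sum of terms $g_jq^2$ with $q\in\R[\x(I_l)]$ and $j\in\{0\}\cup J_l$. For large $d$, each such $q$ has a coefficient vector $\mathbf q$ indexed by $V_{l,j}$. Every $\y$ feasible for \eqref{cs} then satisfies
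\[
L_\y(g_jq^2)=\mathbf q^T\M_{l,j}(\y)\mathbf q\ge0,
\]
and so $L_\y(f)\ge\lambda$. Thus $\lambda\le\rho_d\le\rho^*$ for large $d$, which proves the second equality. The first is Theorem~\ref{finite}.
\end{proof}

\section{Discussion and conclusions}\label{disc}
Theorems~\ref{finite}, \ref{global} and \ref{repr} are parts (a), (b) and (c) of the main theorem, under the hypotheses of \cite{WMLM}. The set $\K$ may have empty interior or be empty. The only analysis used is the compactness of a cube. The proof has two by-products.

1) The proof of Theorem~\ref{repr} only needs each $b_l$ to lie in the quadratic module of $\R[\x(I_l)]$ generated by the $g_j$ with $j\in J_l$, for then this module contains $T_l$. So Theorems~\ref{repr} and~\ref{global} hold whenever these modules are Archimedean, which is the hypothesis of \cite[Corollary 5]{GNS}.

2) The splitting costs no degree. Let $f$ be sparse with $f\ge\varepsilon>0$ on $[-1,1]^n$, and let $h$ be $f$ written in the coordinates $u_i=(1+x_i)/2$. By \eqref{error}, Proposition~\ref{cube} holds for every $N>D$ with $N\ge D^2\sum_\alpha|h_\alpha|/\varepsilon$. Since $2(1\pm x_i)=(1\pm x_i)^2+(1-x_i^2)$, this places $f$ in the sum of the preorderings of $\R[\x(I_l)]$ generated by $\{1-x_i^2:i\in I_l\}$, with degree at most $2N$ in each variable. For fixed $n$ and $D$ and bounded coefficients, this degree is $O(\varepsilon^{-1})$. Splitting before expanding leads in \cite[Theorem 2]{KMR} to $O(\varepsilon^{-(\kappa+3)/2})$, where $\kappa=\max_ln_l$.

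\end{document}
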